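\documentclass[11pt]{scrartcl}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\ind}{ind}

\title{The maximal number of stable equilibria of an ODE arising in human motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many equilibrium points one constant input can create in a feed-forward position control of a finger model. The model, due to Kosugi, Kino, Goto and Matsutani, is a link driven by two muscles whose routing points turn through half of the joint angle. Suppose that the tensions are positive and that no straight piece of a muscle can shrink to a point. Then the range of motion contains at most seven equilibrium points, at most four of them are stable, and stability is decided by the derivatives of the potential energy up to order eight. None of these three numbers can be lowered. The upper bounds follow from a general theorem: a weighted sum of the distances to $N$ points off a circle is either constant on the circle or has at most $2N$ critical points on it. The same holds for every negative power of the distances, which is the counterpart for circles of a recent theorem of Duan and Oliveira for lines.
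\end{abstract}

\tableofcontents

\section{Introduction}

A limb can be brought to a posture without measuring its position. One applies muscular tensions that balance at that posture and waits until friction has stopped the motion. This idea is close to the equilibrium point hypothesis \cite{Feldman}. It works only to the extent that the tensions determine the posture.

For an arm with two links and six straight muscles, this feed-forward control was examined numerically by Kino et al.\ \cite{KKMTN13}, and a sufficient condition for stability was given in \cite{KOMT17}. See also Komada et al.\ \cite{KFTOK25} for muscles whose lengths depend on several joint angles. In 2019, Kosugi, Kino, Goto and Matsutani \cite{KKGM} treated muscles that bend around the joint. These works ask whether the target posture is stable. We ask \emph{how many postures the same tensions can hold}. We have not found this question in the literature.

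Let us recall the system of \cite{KKGM}. A link turns in a plane through an angle $\theta$ about a joint at the end of a fixed base. Muscle $i$ ($i=1,2$) runs straight from the base to a routing point, and straight from there to the link. The routing point sits on a virtual link of length $\ell_i$, which turns through the angle $\theta/2$. The four straight pieces have the lengths
\begin{equation}\label{eq:q}
q_{ij}(\theta)=\left\{\left(a_{ij}-\ell_i\sin\frac{\theta}{2}\right)^2+\left(c_{ij}-\ell_i\cos\frac{\theta}{2}\right)^2\right\}^{1/2},\qquad i,j=1,2,
\end{equation}
where
\begin{equation}\label{eq:ac}
\begin{aligned}
(a_{11},c_{11})&=(L_0-b_1,\ d_1), &\qquad (a_{12},c_{12})&=(r_1,\ s_1),\\
(a_{21},c_{21})&=(b_2-L_0,\ d_2), & (a_{22},c_{22})&=(-r_2,\ s_2).
\end{aligned}
\end{equation}
The constants $L_0,b_i,d_i,\ell_i,r_i,s_i$ are positive, and the range of motion is $(-\theta_0,\pi)$ with a small $\theta_0>0$. Muscle $i$ has the length $q_i:=q_{i1}+q_{i2}$. Under constant tensions $F_1,F_2>0$, the motion obeys
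\begin{equation}\label{eq:ode}
I\ddot\theta+\mu\dot\theta+P'(\theta)=0,\qquad t>0,
\end{equation}
with a moment of inertia $I>0$, a viscosity coefficient $\mu>0$ and the potential energy
\begin{equation}\label{eq:P}
P(\theta):=F_1q_1(\theta)+F_2q_2(\theta).
\end{equation}
The feed-forward input for a target angle $\theta_d$ is
\begin{equation}\label{eq:ff}
(F_1,F_2)=k\left(q_2'(\theta_d),\,-q_1'(\theta_d)\right),\qquad k>0.
\end{equation}
In \cite{KKGM}, an interval $\Theta_0$ of targets is found on which these tensions are positive. A target $\theta_d\in\Theta_0$ is then shown to be asymptotically stable under conditions which make all four $q_{ij}''(\theta_d)$ positive.

Our aim is to count all equilibrium points of \eqref{eq:ode}. We assume, as in \cite{KKGM}, that no $q_{ij}$ vanishes at any angle. We prove that the range of motion then contains at most seven equilibrium points, counted with multiplicity, and at most four stable ones. This also gives a necessary and sufficient condition for stability in terms of $P'',\dots,P^{(8)}$. We then construct arrangements, with rather extreme proportions, that satisfy the standing hypotheses of \cite{KKGM} and attain these bounds inside $\Theta_0$.

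The upper bounds come from Theorem \ref{thm:circle}, which concerns the functions
\begin{equation}\label{eq:g}
g(x)=\sum_{n=1}^N w_n\left(\cosh\eta_n-\cos(x-\beta_n)\right)^{\ga},\qquad w_n,\beta_n\in\RR,\quad \eta_n>0.
\end{equation}
For $\ga=1/2$ and for every $\ga<0$, a nonconstant $g$ has at most $2N$ critical points in a period. The potential energy \eqref{eq:P} is the case $N=4$, $\ga=1/2$, $x=\theta/2$. The theorem allows an additional trigonometric polynomial, and so it also gives bounds in the presence of a load or gravity.

The closest earlier results concern a line in place of a circle, that is, the sums
\begin{equation}\label{eq:line}
\sum_{n=1}^N w_n\left((t-a_n)^2+c_n^2\right)^{\ga},\qquad t\in\RR.
\end{equation}
Gabrielov, Novikov and Shapiro \cite{GNS} conjectured that a nonconstant sum \eqref{eq:line} has at most $2N-1$ critical points when $\ga\le-1/2$. In 2026, Duan \cite{Duan} and Oliveira \cite{Oliveira} independently proved this for all $\ga<0$, by placing the derivative in a Haar space of dimension $2N$. Binyamini, Kiro, Logunov, Novikov and Zakharov \cite{BKLNZ} bounded the number of zeros of a nonzero sum \eqref{eq:line} by $2N$ for $\ga=1/2$ and by $2N-2$ for $\ga\le-1/2$. The substitution $t=\tan(x/2)$ turns \eqref{eq:g} into a sum \eqref{eq:line} multiplied by $(1+t^2)^{-\ga}$. This factor preserves zeros but not critical points, so these theorems do not give our bound.

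Several of our tools are taken from these papers. The extension of the sum by fundamental solutions on the hyperbolic plane appears in \cite{BKLNZ}, as does the passage from $\ga=1/2$ to $\ga=-3/2$ by two differentiations. The local index computation is that of \cite{Duan,Oliveira}; for index counts for planar elliptic equations in general, see \cite{AM}. The new step is to divide the extension by the fundamental solution whose pole is at the center of the circle. The quotient has the boundary values $g$ with no extra factor, and the total index of its critical points can be computed exactly.

Section \ref{sec:pre} collects standard facts, and Section \ref{sec:main} states the results. The upper bounds are proved in Section \ref{sec:proof}. Section \ref{sec:sharp} proves their sharpness and gives examples.

\section{Preliminaries}\label{sec:pre}

We begin with the relation between stability and the potential energy. An equilibrium point $\theta_*$ of \eqref{eq:ode} is a zero of $P'$, and its multiplicity is that of the zero. Stability refers to the point $(\theta_*,0)$ of the phase plane.

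\begin{prop}\label{prop:stab}
Let $I,\mu>0$, let $P:\RR\to\RR$ be any nonconstant real-analytic function, and let $P'(\theta_*)=0$. Let $l\ge2$ be the least integer with $P^{(l)}(\theta_*)\ne0$. If $l$ is even and $P^{(l)}(\theta_*)>0$, then $\theta_*$ is an asymptotically stable equilibrium point of \eqref{eq:ode}. Otherwise, it is not Lyapunov stable.
\end{prop}

\begin{proof}
The energy $\frac12I\dot\theta^2+P(\theta)$ has the time derivative $-\mu\dot\theta^2$. Take a compact neighborhood of $(\theta_*,0)$ containing no other equilibrium point. By LaSalle's invariance principle \cite{LaSalle}, a solution that stays in this neighborhood converges to $(\theta_*,0)$.

In the first case, the energy has a strict local minimum at $(\theta_*,0)$, so every solution starting close enough stays in the neighborhood. In the other case, there are points $\theta_1$ arbitrarily close to $\theta_*$ with $P(\theta_1)<P(\theta_*)$. The solution starting at $(\theta_1,0)$ has too little energy to converge to $(\theta_*,0)$, and hence it leaves the neighborhood.
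\end{proof}

The two notions of stability therefore agree, and we simply say \emph{stable}. The stable equilibrium points are those where $P'$ changes sign from negative to positive. In particular, another equilibrium point lies between any two stable ones.

Next, we recall the index of a vector field. Put $\TT:=\RR/2\pi\mathbb{Z}$. If a planar vector field $V$ is continuous and nonzero in a punctured neighborhood of $p$, then $\ind_pV$ is its winding number along a small counterclockwise circle about $p$. The following is the additivity of the winding number; see \cite[\S\S5--6]{Milnor}.

\begin{prop}\label{prop:index}
Let $\Sigma$ be a finite subset of $\TT\times(-Y,Y)$, and let $V:(\TT\times[-Y,Y])\setminus\Sigma\to\RR^2\setminus\{0\}$ be continuous. Let $W_\pm$ be the winding number of $x\mapsto V(x,\pm Y)$, $0\le x\le2\pi$. Then
\[
\sum_{p\in\Sigma}\ind_pV=W_--W_+.
\]
\end{prop}

We also need the Legendre function of the second kind. For $\sigma>0$, define
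\begin{equation}\label{eq:G}
h(z):={}_2F_1\left(\frac\sigma2,\frac{\sigma+1}2;\sigma+\frac12;z\right),\qquad G(X):=X^{-\sigma}h(X^{-2})\quad(X>1).
\end{equation}
The series $h$ converges for $|z|<1$, has positive coefficients, and satisfies $h(0)=1$. The function $G$ is a positive multiple of $Q_{\sigma-1}$.

\begin{prop}[8.1.1, 8.1.3 and 15.3.10 in \cite{AS}]\label{prop:G}
We have
\begin{equation}\label{eq:Legendre}
(X^2-1)G''+2XG'=\sigma(\sigma-1)G\qquad\text{for }X>1.
\end{equation}
There are functions $A$ and $B$, analytic near $X=1$ with $A(1)>0$, such that
\begin{equation}\label{eq:log}
G(X)=-A(X)\log(X-1)+B(X)\qquad\text{for $X>1$ near $1$}.
\end{equation}
\end{prop}

Finally, we record a form of Rolle's theorem. Let $f\not\equiv0$ be real-analytic on $\RR$, and either $2\pi$-periodic or antiperiodic, i.e., $f(x+2\pi)=-f(x)$. We denote by $Z(f)$ the number of its zeros in $[0,2\pi)$, counted with multiplicity. If $f$ is not constant, Rolle's theorem gives $Z(f)\le Z(f')$.

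\begin{prop}\label{prop:Rolle}
Let $f\not\equiv0$ be real-analytic and $2\pi$-periodic. Then $f''+f/4\not\equiv0$ and $Z(f)\le Z(f''+f/4)$.
\end{prop}

\begin{proof}
Every solution of $f''+f/4=0$ is antiperiodic, which proves the first assertion. For the second, we may assume that $f$ has a zero $x_0$. Put $S(x):=\sin((x-x_0)/2)$, so that $Z(S)=1$. The functions $f/S$ and $S^2(f/S)'$ are real-analytic, antiperiodic and not identically zero. Since $(S^2(f/S)')'=S\,(f''+f/4)$, we obtain
\[
1+Z(f''+f/4)\ \ge\ Z\big(S^2(f/S)'\big)\ \ge\ 2+Z(f/S)=1+Z(f).\qedhere
\]
\end{proof}

\section{Number of equilibrium points of a musculoskeletal system with routing points}\label{sec:main}

We first write the lengths \eqref{eq:q} in polar form. Since $c_{ij}>0$, there are unique $\rho_{ij}>0$ and $\beta_{ij}\in(-\pi/2,\pi/2)$ such that
\[
(a_{ij},c_{ij})=\rho_{ij}(\sin\beta_{ij},\cos\beta_{ij}).
\]
With $\eta_{ij}:=|\log(\rho_{ij}/\ell_i)|$, we have
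\begin{equation}\label{eq:polar}
\begin{split}
q_{ij}(\theta)&=\left\{\ell_i^2+\rho_{ij}^2-2\ell_i\rho_{ij}\cos\left(\frac\theta2-\beta_{ij}\right)\right\}^{1/2}\\
&=\sqrt{2\ell_i\rho_{ij}}\left\{\cosh\eta_{ij}-\cos\left(\frac\theta2-\beta_{ij}\right)\right\}^{1/2}.
\end{split}
\end{equation}

In this notation, the three standing hypotheses of \cite{KKGM} read as follows. The first says that no straight piece can shrink to a point:
\begin{equation}\label{H1}
\rho_{ij}\ne\ell_i\qquad\text{for }i,j=1,2.
\end{equation}
The second is equivalent to $L_0>\max\{b_1,b_2\}$:
\begin{equation}\label{H2}
\beta_{2j}<0<\beta_{1j}\qquad\text{for }j=1,2.
\end{equation}
The third restricts the range of motion:
\begin{equation}\label{H3}
0<\theta_0<\min\{2|\beta_{21}|,\ 2|\beta_{22}|,\ \pi/4\}.
\end{equation}
Under these hypotheses, $q_1'<0<q_2'$ on the interval of admissible targets
\[
\Theta_0:=\left(-\theta_0,\ 2\min\{\beta_{11},\beta_{12}\}\right).
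\]

Our upper bounds need only the first hypothesis. They hold on $[-\pi,\pi]$, which contains the range of motion.

\begin{thm}\label{thm:main}
Assume \eqref{H1}, and let $P$ be given by \eqref{eq:P} with $F_1,F_2>0$.
\begin{itemize}
\item[(i)] Equation \eqref{eq:ode} has at most seven equilibrium points in $[-\pi,\pi]$, counted with multiplicity. At most four of them are stable.
\item[(ii)] At an equilibrium point $\theta_*\in[-\pi,\pi]$, at least one of $P''(\theta_*),\dots,P^{(8)}(\theta_*)$ is nonzero. The point is stable if and only if the first nonzero one has even order and is positive.
\end{itemize}
\end{thm}

The numbers seven, four and eight remain optimal when we impose all three hypotheses and look only at admissible targets.

\begin{thm}\label{thm:sharp}
Each of the following occurs for $F_1=F_2>0$ and some parameters satisfying \eqref{H1}, \eqref{H2} and \eqref{H3}.
\begin{itemize}
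\item[(i)] Equation \eqref{eq:ode} has seven simple equilibrium points in $\Theta_0$, four of which are stable.
\item[(ii)] We have $P'(0)=\dots=P^{(7)}(0)=0$ and $P^{(8)}(0)>0$.
\end{itemize}
\end{thm}

\begin{rem}
If positive tensions balance at $\theta_d\in\Theta_0$, then they have the form \eqref{eq:ff}. Thus four different stable targets can receive the same feed-forward input, but five cannot. For the input \eqref{eq:ff}, the numbers to be tested in Theorem \ref{thm:main} (ii) are
\[
P^{(l)}(\theta_d)=k\left(q_1^{(l)}(\theta_d)\,q_2'(\theta_d)-q_2^{(l)}(\theta_d)\,q_1'(\theta_d)\right),\qquad l=2,\dots,8.
\]
\end{rem}

We shall deduce Theorem \ref{thm:main} from the following result, in which the weights may have either sign.

\begin{thm}\label{thm:circle}
Let $\ga=1/2$ or $\ga<0$. Let $g$ be given by \eqref{eq:g}, where $N\ge1$, the weights $w_n$ are nonzero, and the pairs $(\beta_n,\eta_n)\in\TT\times(0,\infty)$ are distinct. Let $T$ be a real trigonometric polynomial of degree at most $m$, where $m\ge0$. Then $g'+T\not\equiv0$ and
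\[
Z(g'+T)\le2N+2m.
\]
In particular, $g'$ takes each real value at most $2N$ times in a period.
\end{thm}

The bound is attained for $m=0$ and all $N$ and $\ga$, and for $\ga=1/2$ and all $N$ and $m$; see Examples \ref{ex:sym} and \ref{ex:trig}. If the weights all have the same sign, the pairs need not be distinct, because terms with equal pairs can be merged without cancellation.

We give two further consequences. The first contains the analogue for circles of the theorem of Duan and Oliveira.

\begin{cor}\label{cor:charges}
Let $\Gamma$ be a circle in a Euclidean space, let $A_1,\dots,A_N$ be points not on $\Gamma$, and let $w_1,\dots,w_N\in\RR$. If $p=1$ or $p<0$, then the restriction of $z\mapsto\sum_nw_n|z-A_n|^p$ to $\Gamma$ is either constant or has at most $2N$ critical points, counted with multiplicity.
\end{cor}

\begin{proof}
In terms of the angle $x$ on $\Gamma$, each $|z-A_n|^2$ is either constant or a positive multiple of some $\cosh\eta_n-\cos(x-\beta_n)$ with $\eta_n>0$. Drop the constant terms, merge terms with equal pairs, and drop those whose weight becomes zero. If any term is left, apply Theorem \ref{thm:circle} with $\ga=p/2$ and $T=0$.
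\end{proof}

The second concerns a link driven by $M\ge1$ muscles with $\nu\ge0$ routing points each. Here a muscle is a polygonal line through $\nu+2$ points, numbered $0,\dots,\nu+1$, and point $j$ turns about the joint through the angle $j\theta/(\nu+1)$. There are $N=M(\nu+1)$ straight pieces. The motion obeys \eqref{eq:ode}, where $-P'$ is now the total applied torque.

\begin{cor}\label{cor:general}
Assume that consecutive points of each muscle lie at different positive distances from the joint. Allow any constant external torque, and count the equilibrium points modulo $2\pi(\nu+1)$.
\begin{itemize}
\item[(i)] Under constant positive tensions, there are at most $2N$ equilibrium points.
\item[(ii)] If, in addition, uniform gravity acts on the link, there are at most $2N+2\nu+2$.
\item[(iii)] If $\nu=0$ and the muscles are linear springs with positive stiffnesses and natural lengths, there are at most $2M+2$, with or without gravity.
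\end{itemize}
In each case, at most half of the equilibrium points are stable.
\end{cor}

\begin{proof}
Put $x=\theta/(\nu+1)$. As in \eqref{eq:polar}, the length of each piece is a term of \eqref{eq:g} with $\ga=1/2$ and a positive weight. Theorem \ref{thm:circle} with $m=0$ gives (i). The torque of gravity is a linear combination of $\cos\theta$ and $\sin\theta$, so (ii) is the case $m=\nu+1$. A spring of length $q$ and natural length $\bar q$ has an energy proportional to $q^2-2\bar qq+\bar q^2$, and $q^2$ is a trigonometric polynomial of degree one. Hence (iii) is the case of negative weights and $m=1$. The last assertion follows from the observation after Proposition \ref{prop:stab}.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:circle}}\label{sec:proof}

We start by deriving the mechanical statement from the general one.

\begin{proof}[Proof of Theorem \ref{thm:main}, assuming Theorem \ref{thm:circle}]
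By \eqref{eq:polar} and \eqref{H1}, the function $g(x):=P(2x)$ has the form \eqref{eq:g} with $\ga=1/2$ and four positive weights. Hence $P'$ has at most eight zeros in $[-\pi,3\pi)$, counted with multiplicity. Moreover,
\[
q_{ij}'(\theta)=\frac{\ell_i\rho_{ij}}{2q_{ij}(\theta)}\sin\left(\frac\theta2-\beta_{ij}\right)
\]
and $\cos\beta_{ij}>0$, so that $P'(\pi)>0>P'(3\pi)$. One zero therefore lies in $(\pi,3\pi)$, and at most seven lie in $[-\pi,\pi]$. Five stable equilibrium points would require four others between them, and so (i) holds. Since no zero of $P'$ in $[-\pi,\pi]$ has multiplicity greater than seven, (ii) follows from Proposition \ref{prop:stab}.
\end{proof}

We turn to Theorem \ref{thm:circle}. For $K(x):=(\cosh\eta-\cos(x-\beta))^{1/2}$, differentiation gives
\[
K''+\frac14K=\frac{\sinh^2\eta}{4}\left(\cosh\eta-\cos(x-\beta)\right)^{-3/2}.
\]
Thus, if $\ga=1/2$ and $f=g'+T$, then $f''+f/4$ is a function of the same kind with $\ga=-3/2$, nonzero weights, and the same $N$ and $m$. By Proposition \ref{prop:Rolle}, it suffices to treat negative exponents. For the rest of this section, let
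\[
\ga=-\sigma,\qquad\sigma>0.
\]

We shall extend $g'+T$ from the circle $\{y=0\}$ to a vector field on the cylinder $\TT\times\RR$, with coordinates $(x,y)$. With $G$ and $h$ as in \eqref{eq:G}, put, for $y>0$,
\begin{align*}
\omega(y)&:=G(\coth y)=(\tanh y)^\sigma h(\tanh^2y)>0,\\
\lambda(y)&:=\frac{2\omega'(y)}{\omega(y)}=\frac{2\sigma}{\sinh y\cosh y}+2\frac{d}{dy}\log h(\tanh^2y).
\end{align*}
The last expression extends $\lambda$ to an odd function such that $\lambda(y)-2\sigma/y$ is real-analytic on $\RR$. By \eqref{eq:log} and $\coth y-1=2e^{-2y}/(1-e^{-2y})$, we have
\[
\omega(y)=y\tilde A(e^{-2y})+\tilde B(e^{-2y})\qquad\text{for large }y,
\]
where $\tilde A$ and $\tilde B$ are analytic near $0$ and $\tilde A(0)>0$. Hence
\begin{equation}\label{eq:omega}
\omega(y)\to\infty\quad\text{and}\quad\lambda(y)\to0\qquad\text{as }y\to\infty.
\end{equation}
Our vector field will be the gradient of a solution of
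\begin{equation}\label{eq:pde}
U_{xx}+U_{yy}+\lambda(y)U_y=0,\qquad y\ne0.
\end{equation}

The first lemma extends a single term of $g$.

\begin{lem}\label{lem:pole}
For $\beta\in\TT$ and $\eta>0$, there is a real-analytic function $U_{\beta,\eta}$ on $(\TT\times\RR)\setminus\{(\beta,\pm\eta)\}$ which is even in $y$, solves \eqref{eq:pde}, and has the following properties.
\begin{itemize}
\item[(a)] $U_{\beta,\eta}(x,0)=(\cosh\eta-\cos(x-\beta))^{-\sigma}$.
\item[(b)] There is $C>0$ such that, with $\zeta:=(x-\beta,\,y\mp\eta)$,
\[
\nabla U_{\beta,\eta}=-C\frac{\zeta}{|\zeta|^2}+O\big(\big|\log|\zeta|\big|\big)\qquad\text{as }\zeta\to0.
\]
\item[(c)] $\nabla U_{\beta,\eta}\to0$ uniformly in $x$ as $|y|\to\infty$.
\end{itemize}
\end{lem}

\begin{proof}
For $y>0$, put
\begin{equation}\label{eq:X}
X(x,y):=\frac{\cosh y\cosh\eta-\cos(x-\beta)}{\sinh y\sinh\eta}
=1+\frac{\cosh(y-\eta)-\cos(x-\beta)}{\sinh y\sinh\eta}.
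\end{equation}
Then $X>1$ except at $(\beta,\eta)$. Geometrically, $X$ and $\coth y$ are the hyperbolic cosines of the distances in the Poincar\'e disc from $e^{ix-y}$ to $e^{i\beta-\eta}$ and to $0$, respectively. Direct differentiation shows that
\[
\sinh^2y\,|\nabla X|^2=X^2-1,\qquad \sinh^2y\,\Delta X=2X,
\]
and that the same identities hold with $\coth y$ in place of $X$. By \eqref{eq:Legendre}, both $H=G(X)$ and $H=\omega$ satisfy
\[
\sinh^2y\,\Delta H=\sigma(\sigma-1)H.
\]
Since $\Delta(\omega U)=\omega(\Delta U+\lambda U_y)+U\Delta\omega$, the quotient
\begin{equation}\label{eq:U}
U_{\beta,\eta}:=\frac{G(X)}{(\sinh\eta)^\sigma\,\omega(y)}
=\left(\frac{\cosh y}{\cosh y\cosh\eta-\cos(x-\beta)}\right)^{\sigma}\frac{h(X^{-2})}{h(\tanh^2y)}
\end{equation}
solves \eqref{eq:pde} for $y>0$.

By \eqref{eq:X}, the function $X^{-2}$ extends real-analytically to $\TT\times\RR$. The extension is even in $y$, vanishes at $y=0$, and takes values in $[0,1)$ away from $(\beta,\pm\eta)$. The right-hand side of \eqref{eq:U} therefore gives the required even extension, and it satisfies (a). Since $\lambda$ is odd, \eqref{eq:pde} also holds for $y<0$.

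By symmetry, it suffices to check (b) and (c) for $y>0$. Near $(\beta,\eta)$, we have
\[
X-1=\frac{|\zeta|^2}{2\sinh^2\eta}+O(|\zeta|^3),\qquad \nabla\log(X-1)=\frac{2\zeta}{|\zeta|^2}+O(1),
\]
and (b) follows from \eqref{eq:log}. As $y\to\infty$, we have $X\to\coth\eta>1$ and $\nabla X\to0$ uniformly in $x$. Hence $G(X)$ and its gradient are bounded, and (c) follows from \eqref{eq:omega}.
\end{proof}

The second lemma serves to extend the trigonometric polynomial.

\begin{lem}\label{lem:mode}
For each integer $j\ge1$, there is an even real-analytic function $E_j:\RR\to(0,\infty)$ such that
\[
E_j''+\lambda E_j'=j^2E_j\quad(y\ne0),\qquad E_j(0)=1,\qquad\lim_{y\to\infty}\frac{E_j'(y)}{E_j(y)}=j.
\]
\end{lem}

\begin{proof}
The equation has a regular singular point at $0$, with the exponents $0$ and $1-2\sigma$. The latter is not a positive integer, so there is a unique analytic solution with $E_j(0)=1$. It is even by uniqueness, and it extends to $\RR$ because there is no other real singular point.

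For $y>0$, the equation reads $(\omega^2E_j')'=j^2\omega^2E_j$, and $\omega^2E_j'\to0$ as $y\to0$. It follows that $E_j>0$ and $E_j'>0$ for $y>0$. The positive function $\psi:=E_j'/E_j$ satisfies
\[
\psi'=j^2-\psi^2-\lambda\psi.
\]
Fix $\ep\in(0,j)$. By \eqref{eq:omega}, for all large $y$, the right-hand side is above a positive constant when $0<\psi\le j-\ep$, and below a negative constant when $\psi\ge j+\ep$. Hence $\psi$ eventually stays in $(j-\ep,j+\ep)$.
\end{proof}

The third lemma shows that all critical points contribute to the index with the same sign. Its proof follows Lemma 1 and Proposition 1 of \cite{Oliveira}, where $\lambda$ is a constant multiple of $1/y$; see also Theorem 4.1 of \cite{Duan}.

\begin{lem}\label{lem:index}
Let $U$ be a nonconstant real-analytic solution of \eqref{eq:pde} in a disc centered at $p=(x_0,y_0)$, and let $\nabla U(p)=0$. If $y_0=0$, assume that $U$ is even in $y$. Then $p$ is an isolated zero of $\nabla U$, and $\ind_p\nabla U\le-1$. If $y_0=0$, then $-\ind_p\nabla U$ is the multiplicity of $x_0$ as a zero of $U_x(\cdot,0)$.
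\end{lem}

\begin{proof}
Let $R$ be the first nonzero homogeneous term in the Taylor series of $U-U(p)$ at $p$, and let $l\ge2$ be its degree. We claim that $\nabla R$ vanishes only at the origin and has the index $1-l$ there. Since $\nabla U(p+\zeta)=\nabla R(\zeta)+O(|\zeta|^l)$, the claim implies that $p$ is isolated and that $\ind_p\nabla U=1-l$.

If $y_0\ne0$, the terms of degree $l-2$ in \eqref{eq:pde} give $\Delta R=0$. Then $R=\operatorname{Re}(c(x+iy)^l)$ with a complex constant $c\ne0$, and the claim holds.

If $y_0=0$, then $R=\sum_je_jx^{l-2j}y^{2j}$, and the terms of degree $l-2$ give
\begin{equation}\label{eq:model}
\Delta R+\frac{2\sigma}{y}R_y=0.
\end{equation}
This is equivalent to
\[
(2j+2)(2j+1+2\sigma)\,e_{j+1}=-(l-2j)(l-2j-1)\,e_j.
\]
Hence $e_0\ne0$, and $U_x(\cdot,0)$ has a zero of multiplicity exactly $l-1$ at $x_0$.

Now keep $e_0$ fixed and decrease $\sigma$ to $0$ in this recursion. This deforms $R$ continuously into $e_0\operatorname{Re}(x+iy)^l$, so it remains to check that $\nabla R$ never vanishes away from the origin. On the $x$-axis, we have $R_x=le_0x^{l-1}$. In the upper half-plane, write $R=r^l\Phi(\varphi)$ in polar coordinates. By \eqref{eq:model}, $\Phi$ is a nonzero solution of a homogeneous linear ODE of second order without singular points in $(0,\pi)$. Thus $\Phi$ and $\Phi'$ have no common zero there, and $\nabla R\ne0$. The lower half-plane follows by evenness.
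\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circle}]
We may assume that $m$ is the exact degree of $T$, with $m=0$ if $T$ is constant. Write
\[
T=T_0+\sum_{j=1}^mH_j',
\]
where $T_0\in\RR$ and $H_j$ is a linear combination of $\cos jx$ and $\sin jx$. Define
\[
U(x,y):=\sum_{n=1}^Nw_nU_{\beta_n,\eta_n}(x,y)+T_0x+\sum_{j=1}^mE_j(y)H_j(x),\qquad V:=\nabla U.
\]
The function $U$ is real-analytic on the complement of a discrete set in $\RR^2$, is even in $y$, and solves \eqref{eq:pde}. The field $V$ is $2\pi$-periodic in $x$. We regard it as a field on $\TT\times\RR$ with the $2N$ distinct poles $(\beta_n,\pm\eta_n)$ removed. On the circle $\{y=0\}$,
\[
V(x,0)=\big(g'(x)+T(x),\ 0\big).
\]

By Lemma \ref{lem:pole} (b), $|V|$ tends to infinity at each pole, and the index there is $+1$ for either sign of $w_n$. In particular, $U$ is not constant on any disc. Lemma \ref{lem:index} now shows that all zeros of $V$ are isolated and have negative index, that $g'+T\not\equiv0$, and that
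\begin{equation}\label{eq:axis}
Z(g'+T)=-\sum_{V(p)=0,\ p\in\TT\times\{0\}}\ind_pV.
\end{equation}

Suppose first that $T\not\equiv0$. If $m=0$, Lemma \ref{lem:pole} (c) gives $V\to(T_0,0)\ne0$ uniformly as $|y|\to\infty$. If $m\ge1$, write $H_m=a\cos(mx-\varphi)$ with $a>0$. By Lemma \ref{lem:mode}, we have $E_m(Y)\to\infty$ and $E_j(Y)/E_m(Y)\to0$ for $j<m$ as $Y\to\infty$, and therefore
\[
\frac{V(x,\pm Y)}{E_m(Y)}\longrightarrow ma\,\big(-\sin(mx-\varphi),\ \pm\cos(mx-\varphi)\big)
\]
uniformly in $x$. In both cases, for large $Y$, the field $V$ has no zero in $\{|y|\ge Y\}$, and $V(\cdot,\pm Y)$ has the winding number $W_\pm=\pm m$.

The zeros of $V$ are isolated and lie in a compact set free of poles, so there are finitely many of them. Proposition \ref{prop:index} yields
\begin{equation}\label{eq:total}
2N+\sum_{V(p)=0}\ind_pV=-2m.
\end{equation}
Every index in this sum is negative. Hence \eqref{eq:axis} and \eqref{eq:total} give $Z(g'+T)\le2N+2m$.

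Suppose finally that $T\equiv0$. Around the finitely many zeros of $V$ on $\TT\times\{0\}$, choose disjoint closed discs containing no pole and no other zero. For small $\ep>0$, the field $V_\ep:=V+(\ep,0)$ has the same winding numbers as $V$ along the boundaries of these discs. By \eqref{eq:axis}, the zeros of $V_\ep$ in the discs have the total index $-Z(g')$. On the other hand, $V_\ep$ is the field associated with $T\equiv\ep$. All of its zeros have negative index, and their total index is $-2N$ by \eqref{eq:total}. Therefore $Z(g')\le2N$.
\end{proof}

\section{Sharpness and examples}\label{sec:sharp}

This section first constructs the arrangements of Theorem \ref{thm:sharp}. It then gives an example of ordinary proportions and shows that the bound of Theorem \ref{thm:circle} is attained.

\subsection{Proof of Theorem \ref{thm:sharp}}

We take the two muscles to be mirror images of each other. Each is attached to the base very near the joint, and to the link very near its routing point. Three parameters are then adjusted so that the effects of the two attachments cancel to high order at $\theta=0$.

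Let $\mathcal B\subset\RR^3$ be the closed ball of radius $1$ about $u_*:=(5,\,16,\,45/4)$. For $u=(u_1,u_2,u_3)\in\mathcal B$ and small $\ep>0$, set $L_0=\ell_1=\ell_2=1$, $F_1=F_2=1/2$, $\theta_0=\ep^2$ and
\begin{align*}
\rho_{11}=\rho_{21}&=\ep, & \beta_{11}=-\beta_{21}&=\frac\pi2-\ep u_1,\\
\rho_{12}=\rho_{22}&=1+\delta, & \beta_{12}=-\beta_{22}&=\ep^2u_2,
\end{align*}
where $\delta>0$ is defined by
\[
\delta^2=\frac{\ep^2u_3\,\beta_{12}^7}{360}.
\]
For small $\ep$, these values correspond through \eqref{eq:ac} to positive $b_i,d_i,r_i,s_i$. They satisfy \eqref{H1}, \eqref{H2} and \eqref{H3}, and $(-\theta_0,\theta_0)\subset\Theta_0$.

Put $D(\rho,t):=(1+\rho^2-2\rho\cos t)^{1/2}$ and $g(x):=P(2x)$. By \eqref{eq:polar},
\[
g(x)=\frac12\sum_{\pm}\Big(D(\ep,\beta_{11}\pm x)+D(1+\delta,\beta_{12}\pm x)\Big).
\]
Thus $g$ is even, and
\begin{equation}\label{eq:der}
g^{(2j)}(0)=\partial_t^{2j}D(\ep,\beta_{11})+\partial_t^{2j}D(1+\delta,\beta_{12}).
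\end{equation}
We compute both terms for $j=1,\dots,4$. All error terms refer to $\ep\to0$ and are uniform in $u\in\mathcal B$.

For the first term, we use the expansion
\[
D(\ep,t)=1-\ep\cos t+\frac{\ep^2}{4}(1-\cos2t)+O(\ep^3),
\]
which may be differentiated in $t$. Since $\cos\beta_{11}=\ep u_1+O(\ep^3)$ and $\cos2\beta_{11}=-1+O(\ep^2)$, we get
\begin{equation}\label{eq:first}
\partial_t^{2j}D(\ep,\beta_{11})=(-1)^{j+1}\ep^2\left(u_1-4^{j-1}\right)+O(\ep^3).
\end{equation}

For the second term, write $D(1+\delta,t)^2=S(t)^2+\delta^2$ with $S(t):=2\sqrt{1+\delta}\,\sin(t/2)$. On the complex disc $|t-\beta_{12}|\le\beta_{12}/2$, we have $S(t)=t(1+o(1))$ and $\delta/S(t)=O(\ep^6)$. Hence $D(1+\delta,\cdot)$ extends holomorphically to this disc, and
\[
D(1+\delta,t)=S(t)+\frac{\delta^2}{2t}\,(1+o(1))
\]
uniformly there. Cauchy's estimates and $S''=-S/4$ give
\begin{equation}\label{eq:second}
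\partial_t^{2j}D(1+\delta,\beta_{12})=\left(-\frac14\right)^j\ep^2u_2\,(1+o(1))+\frac{(2j)!\,\delta^2}{2\beta_{12}^{2j+1}}\,(1+o(1)).
\end{equation}
The last fraction is $o(\ep^2)$ for $j=1,2$. It equals $\ep^2u_3$ for $j=3$, and $56u_3/(\ep u_2)^2$ for $j=4$.

By \eqref{eq:der}, \eqref{eq:first} and \eqref{eq:second}, we have $g^{(8)}(0)>0$ on $\mathcal B$ for small $\ep$. Moreover, the continuous maps
\[
\Lambda_\ep(u):=\ep^{-2}\left(g''(0),\,g^{(4)}(0),\,g^{(6)}(0)\right)
\]
converge uniformly on $\mathcal B$ to the affine map
\[
\Lambda(u):=\left(u_1-1-\frac{u_2}{4},\ \ 4-u_1+\frac{u_2}{16},\ \ u_1-16-\frac{u_2}{64}+u_3\right).
\]
This map vanishes at $u_*$, and its linear part has the determinant $-3/16$. We now fix $\ep$ so small that, in addition, $|\Lambda_\ep-\Lambda|<\frac12\min_{\partial\mathcal B}|\Lambda|$ on $\mathcal B$. By the homotopy invariance of the Brouwer degree, $\Lambda_\ep(\mathcal B)$ contains a neighborhood of $0$. Any $u\in\mathcal B$ with $\Lambda_\ep(u)=0$ proves (ii).

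To prove (i), expand
\[
g'(x)=e_1x+e_3x^3+e_5x^5+e_7x^7+O(|x|^9)\qquad\text{as }x\to0.
\]
Since $\ep$ is fixed and $\mathcal B$ is compact, the remainder is uniform in $u$, and $e_7$ lies between two positive constants. For every small $\kappa>0$, we can choose $u\in\mathcal B$ with
\[
(e_1,e_3,e_5)=(-\kappa^{18},\ \kappa^{8},\ -\kappa^{2}).
\]
As $\kappa\to0$, a single term dominates at each of the following four points:
\[
g'(\kappa^6)\sim-\kappa^{24},\qquad g'(\kappa^4)\sim\kappa^{20},\qquad g'(\kappa^2)\sim-\kappa^{12},\qquad g'(\kappa^{1/2})\sim e_7\kappa^{7/2}.
\]
Hence, for small $\kappa$, the odd function $g'$ has three zeros in $(0,\kappa^{1/2})$, and so seven in $(-\kappa^{1/2},\kappa^{1/2})$. If $2\kappa^{1/2}<\theta_0$, the corresponding seven equilibrium points lie in $\Theta_0$. By Theorem \ref{thm:main}, they are simple, and there are no others in $[-\pi,\pi]$. Since $P'(\pi)>0$, the first, third, fifth and seventh are stable. \qed

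\subsection{Examples}

The four wells constructed above are shallow and close together, and we do not claim that they could be observed in a device. Two well-separated stable targets with the same input occur already for ordinary dimensions.

\begin{example}
Take $L_0-b_i=r_i=14$, $d_i=s_i=48$ and $\ell_i=49$ (unit: [mm]) for $i=1,2$, with $\theta_0=1/2$ and $F_1=F_2$. Then $\rho_{ij}=50$, the hypotheses \eqref{H1}--\eqref{H3} hold, and $\Theta_0=(-1/2,\ 2\sin^{-1}(7/25))$ contains $(-1/2,1/2)$. The potential energy is proportional to the sum of the distances from $49(\sin\frac\theta2,\cos\frac\theta2)$ to the two points $(\pm14,48)$. This sum is least when the moving point lies on the segment joining them, that is, at $(\pm\sqrt{97},48)$. Hence both admissible targets
\[
\theta_d=\pm2\cos^{-1}(48/49)\approx\pm0.405\ \text{[rad]}
\]
are stable under the same tensions.
\end{example}

\begin{example}\label{ex:sym}
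In \eqref{eq:g}, take $\ga=1/2$ or $\ga<0$, $w_n=1$, $\eta_n=\log2$ and $\beta_n=2\pi n/N$. Then $g$ has the period $2\pi/N$, and it is not constant by Theorem \ref{thm:circle}. It therefore has at least $N$ minima and $N$ maxima in $[0,2\pi)$, and so $Z(g')=2N$. This also shows that Corollary \ref{cor:general} (i) is sharp for all $M$ and $\nu$, with $N$ stable equilibrium points. Indeed, use equal tensions, place the points of each muscle alternately at the distances $1$ and $2$ from the joint, and choose their angular positions successively so as to obtain these $\beta_n$.
\end{example}

\begin{example}\label{ex:trig}
For $\ga=1/2$ and $m\ge1$, the bound $2N+2m$ is attained with positive weights. Start from $f=T=\sin mx$, which takes alternating signs at $2m$ points of $\TT$. We show that each new term can add two such points.

Let $x_-<x_+$ be consecutive points of the current list with $f(x_-)>0>f(x_+)$, and let $\beta$ be a zero of $f$ between them. The function $K_\eta(x):=(\cosh\eta-\cos(x-\beta))^{1/2}$ satisfies $|K_\eta'|\le1/\sqrt2$ for all $\eta>0$. We can therefore fix $w>0$ such that $f+wK_\eta'$ has the same signs as $f$ on the list, whatever $\eta$ is. Next, choose $\delta\in(0,1)$ with $x_-<\beta-\delta$, $\beta+\delta<x_+$ and $|f(\beta\pm\delta)|<w/2$. As $\eta\to0$, we have $K_\eta'(\beta\pm\delta)\to\pm\cos(\delta/2)/\sqrt2$, and $\cos(\delta/2)/\sqrt2>1/2$. Thus, for a small $\eta$ not used before, $f+wK_\eta'$ has the signs $+,-,+,-$ at $x_-$, $\beta-\delta$, $\beta+\delta$, $x_+$. After $N$ steps, we obtain $Z(g'+T)=2N+2m$.
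\end{example}

\end{document}
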